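# Benign Overfitting from Exponential Concentration in Quantum Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

When an encoding circuit spreads its inputs evenly over $N$ dimensions, distinct inputs have fidelity about $1/N$ and the kernel matrix is entrywise close to the identity. This concentration is usually regarded as an obstacle to generalization. We prove that it forces benign overfitting over a polynomially wide range of sample sizes. Consider any such circuit that uploads each of $N^{o(1)}$ independent uniform features through one Pauli rotation, with arbitrary entangling gates in between. For $N^{1+\delta}\le n\le N^{4/3-\delta}$ samples, ridgeless regression with the unmodified fidelity kernel fits noisy labels exactly and learns every bounded observable. For $n\ll N$ it predicts zero. For the Local-Global kernel of Tomasi, Anthoine and Kadri, the lower limit depends only on the size of the local subsystem, and no separability assumption is needed. The main tool is a hypercontractive inequality, with optimal exponent, that holds for all these circuits. It implies that the second moment of the kernel is polynomially smaller than $1/N$.

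## 1 Introduction

Quantum kernel methods compare two inputs through the overlap of the states that encode them. For many circuits this overlap is exponentially small in the number of qubits (Thanasilp et al., 2024). Labels are then easy to memorize, but a small sample says almost nothing about new inputs (Kübler et al., 2021). The usual remedies remove the concentration, by tuning a bandwidth (Canatar et al., 2023) or by measuring subsystems (Huang et al., 2021).

Tomasi et al. (2026) proposed to exploit it. Following the spiky-smooth kernels of Haas et al. (2023), they add a smooth local kernel to the concentrated global one. Their definition allows any encoding circuit. Their consistency theorem treats tensor powers of one fixed periodic encoding, with polynomially many copies, so that the global kernel is a power of a fixed function.

Two questions remain. Does the construction work for entangled, non-commuting circuits, which are the reason to use a quantum computer? And does a concentrated kernel need the local component at all?

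The second question is a comparison of two moments. Learning starts when $n$ exceeds about $1/\mathbb E k$. Interpolated noise is harmless as long as $n\,\mathbb E k^2$ is small and the kernel matrix is not too ill-conditioned. If inputs are encoded in an orthonormal basis, then $k^2=k$ and the two ranges do not meet. We show that circuits of Pauli rotations cannot behave like this, whatever gates lie between the rotations.

**Contributions.**

- We prove a hypercontractive inequality for every circuit that uploads each feature once (Theorem 3.2). It does not depend on depth, width or connectivity.
- We deduce that the plain fidelity kernel overfits benignly, for every bounded observable, between $n\approx N$ and $n\approx N^{4/3}$. The lower exponent is sharp (Theorem 3.3 and Corollary 3.4).
- We prove benign overfitting, with a rate, for the Local-Global kernel of any such circuit. About $\frac34\log_2 n$ qubits can suffice (Theorem 3.5).
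- With a vanishing ridge, a benign range persists for non-uniform features that take at least three values. It can fail for binary features (Theorem 3.6).

## 2 Background

### 2.1 Benign Overfitting in Kernel Regression

The inputs $x_1,\dots,x_n$ are i.i.d. with law $\mu$, and $y_i=f^*(x_i)+\varepsilon_i$. Given the inputs, the noise variables are independent and centered, with variance at most $\sigma^2$. For a kernel $k$ with Gram matrix $K$, the ridgeless estimator and its excess risk are
$$\hat f(x)=k(x,X_n)^\top K^+Y_n,\qquad \mathcal R=\mathbb E_\varepsilon\|\hat f-f^*\|_\mu^2,$$
where $\|\cdot\|_\mu$ is the norm of $L^2(\mu)$. Overfitting is *benign* if $\hat f$ interpolates with probability tending to one and $\mathcal R\to0$ in probability.

Bartlett et al. (2020) characterized this behavior for independent sub-Gaussian features. Later results assume that the tail of the Gram matrix is well conditioned (Tsigler and Bartlett, 2023), or assume in addition that the leading eigenfunctions concentrate (Mei et al., 2022; Misiakiewicz and Saeed, 2024). These hypotheses have been verified mainly for kernels with explicit eigenfunctions. For a general circuit, the eigenfunctions and eigenvalues are unknown.

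### 2.2 Quantum Kernels

A unitary $U(x)$ on $t$ qubits defines $\psi_x=U(x)|0^t\rangle$, the state $\rho_x=|\psi_x\rangle\langle\psi_x|$, and the fidelity (or global) kernel $k_G(x,z)=\operatorname{Tr}[\rho_x\rho_z]$. For $s<t$, Tomasi et al. also use
$$\rho^L_x=U(x)\big(|0^s\rangle\langle0^s|\otimes 2^{s-t}I\big)U(x)^\dagger .$$
We normalize their local kernel to have unit diagonal, $\tilde k_L(x,z)=2^{t-s}\operatorname{Tr}[\rho^L_x\rho^L_z]$. Rescaling a kernel does not change $\hat f$, so we write the Local-Global kernel as
$$k_\lambda=k_G+\lambda\tilde k_L .$$

Peters and Schuld (2023) exhibited benign overfitting for single-layer quantum models on a one-dimensional grid. Kempkes et al. (2026) and Kamisoyama et al. (2026) studied the double descent peak, the latter at a fixed positive ridge.

## 3 Benign Overfitting with Concentrated Quantum Kernels

### 3.1 Single-Upload Circuits

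An input is a pair $x=(u,\theta)$. The angles $\theta_1,\dots,\theta_d$ are independent, and are uniform on $[0,2\pi)$ except in Theorem 3.6. The optional side features $u$ are independent of $\theta$ and have any distribution.

**Definition 3.1.** A *single-upload circuit* has the form
$$U(x)=W_d(u)\,e^{-i\theta_dP_d/2}\,W_{d-1}(u)\cdots W_1(u)\,e^{-i\theta_1P_1/2}\,W_0(u),$$
where the $W_j(u)$ are arbitrary unitaries and each $P_j$ is Hermitian with $P_j^2=I$. Put $\bar\rho_u=\mathbb E_\theta\rho_x$ and $\bar\rho=\mathbb E\rho_x$. The circuit is *$N$-concentrated* if $\bar\rho_u\preceq I/N$ for every $u$.

Concentration implies $\mathbb E_zk_G(x,z)\le1/N$ for every $x$. It is easy to certify, since mixtures of unitary conjugations do not increase the operator norm. A circuit that begins with angle encoding on $b$ qubits is $2^b$-concentrated, whatever follows. A circuit containing a layer of $R_ZR_X$ rotations on all qubits is $2^t$-concentrated.

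### 3.2 A Hypercontractive Inequality

**Theorem 3.2.** *Let $r=3/2$ or let $r$ be a positive integer. For every single-upload circuit, every pure or mixed initial state, every $u$ and every vector $v$,*
$$\Big(\mathbb E_\theta\,\langle v|\rho_x^{1/r}|v\rangle^{2r-1}\Big)^{1/(2r-1)}\le\langle v|\bar\rho_u^{1/r}|v\rangle .$$
*In this generality, $2r-1$ cannot be replaced by a larger number.*

Pure states satisfy $\rho_x^{1/r}=\rho_x$. Hence, for an $N$-concentrated circuit and every unit vector $v$,
$$\mathbb E\langle v|\rho_x|v\rangle^2\le N^{-4/3},\qquad \mathbb E\langle v|\rho_x|v\rangle^{2r-1}\le N^{-2+1/r}. \tag{1}$$
Concentration alone would give only $1/N$ in both cases.

### 3.3 Theoretical Analysis

Fix $0<\delta<1$. Throughout, $C$ and $c$ are positive constants that depend only on $\delta$.

**Theorem 3.3 (The fidelity kernel).** *Consider an $N$-concentrated single-upload circuit and let $2\le n\le N^{4/3-\delta}$. There is an event $\mathcal E$, determined by the training inputs, with*
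$$\mathbb P(\mathcal E)\ge1-n^{-1}-Cd^2N^{-c}, \tag{2}$$
*on which ridgeless regression with $k_G$ interpolates every label vector. Let $(p_a)$ be the eigenvalues of $\bar\rho$. For every target $f^*(x)=\operatorname{Tr}[O\rho_x]$ with $\|O\|_{\rm op}\le1$,*
$$\mathbb E[\mathcal R\,\mathbf 1_{\mathcal E}]\le C\log n\sum_a\min\Big(p_a,\frac1n\Big)+C(1+\sigma^2)N^{-c}, \tag{3}$$
$$\mathbb E\big[\|\hat f\|_\mu^2\,\mathbf 1_{\mathcal E}\big]\le C(1+\sigma^2)\frac nN. \tag{4}$$

The sum in (3) is at most $\operatorname{rank}(\bar\rho)/n$, which gives the following transition.

**Corollary 3.4.** *Let $N\to\infty$ with $\sigma$ fixed, $d=N^{o(1)}$ and $\operatorname{rank}\bar\rho\le N^{1+o(1)}$. This holds, for instance, when $N=2^{t-o(t)}$ and $d=\operatorname{poly}(t)$. Let $n=N^{R+o(1)}$.*

1. *If $0<R<1$, the estimator interpolates with probability tending to one, and $\|\hat f\|_\mu\to0$ in probability.*
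2. *If $1<R<4/3$, overfitting is benign, uniformly over observables with $\|O\|_{\rm op}\le1$.*

The local component therefore serves to lower the sample size at which learning starts.

**Theorem 3.5 (The Local-Global kernel).** *Consider an $N$-concentrated single-upload circuit. Let $n\ge2$ satisfy $2^s\log n\le n\le N^{4/3-\delta}$, and put $\lambda=\sqrt{2^s\log n/n}$. Ridgeless regression with $k_\lambda$ interpolates on an event $\mathcal E$ satisfying (2). For every $f^*(x)=\operatorname{Tr}[O\rho_x^L]$ with $\|O\|_{\rm op}\le1$,*
$$\mathbb E[\mathcal R\,\mathbf 1_{\mathcal E}]\le C(1+\sigma^2)\Big(\sqrt{\frac{2^s\log n}{n}}+N^{-c}\Big).$$

The observable may act on all $t$ qubits, and the sample complexity does not involve $t$. When $N=2^t$ and $d=\operatorname{poly}(t)$, slightly more than $\frac34\log_2n$ qubits suffice. At least $\frac12\log_2(n/2)$ are necessary, because $k_\lambda$ has rank at most $2\cdot4^t$.

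The last result drops uniformity and needs only approximate flatness of $\bar\rho$. In exchange, it interpolates only asymptotically.

**Theorem 3.6 (General independent features).** *Consider a sequence of single-upload circuits without side features. Suppose the angles are independent and, for a fixed $\kappa>0$,*
$$\operatorname{Var}\cos(\theta_j-\phi)\ge\kappa\qquad\text{for all } j,\phi .$$
*Put $\gamma=\kappa/9$, or $\gamma=1/3$ if the angles are uniform. Suppose that $N\to\infty$ and that, for every $\eta>0$, the eigenvalues of $\bar\rho$ in $[N^{-1-\eta},N^{-1+\eta}]$ have sum tending to one.*

*If $n=N^{R+o(1)}$ with $1<R<1+\gamma$, there are ridges $\alpha_n\to0$ for which the estimator $k_G(x,X_n)^\top(K+\alpha_nI)^{-1}Y_n$ has vanishing expected training error and vanishing expected excess risk. This holds uniformly over targets $\operatorname{Tr}[O\rho_x]$ with $\|O\|_{\rm op}\le1$.*

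Every fixed law that is not supported on two points of the circle satisfies the variance condition.

**Sketch of proof.** Averaging a Pauli rotation over the circle gives the same state as averaging it over any two opposite angles. We choose the two angles at which $\langle v|\rho^{1/r}|v\rangle$ is extremal. Its variance over this pair is twice its variance over the circle. Together with operator concavity, this factor of two raises the exponent from $r$ to $2r-1$. The step can be repeated along the circuit, which proves Theorem 3.2.

By (1), the well-conditioned part of $K$ contributes $O(nN^{-4/3})$ to the variance. The difficulty lies in the small eigenvalues, because (1) does not exclude nearly equal training states. The higher moments in (1) show that such states occur only in isolated pairs. We orthonormalize each pair, and a matrix martingale argument shows that the resulting family is well conditioned. A small-ball estimate then bounds the cost of separating the pairs. Complete proofs are in Appendices A to F.

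**Comparison with earlier work.** Tomasi et al. fix $d$, allow general input densities, and repeat the encoding until the global Gram matrix is close to $I$ in operator norm. Our circuits have growing $d$ and arbitrary gates, so neither setting contains the other. For $n\ll\sqrt N$, concentration makes the global Gram matrix close to $I$, and the idea of their proof applies. In the benign range of Corollary 3.4, the expected Gram matrix has an eigenvalue at least $n/\operatorname{rank}\bar\rho\to\infty$. The kernel learns through this departure from the identity.

Failure at small sample sizes is due in essence to Kübler et al. (2021). The bound of the RKHS norm by $\|O\|_{\rm HS}$ appears in Huang et al. (2021). The new point is that exact interpolation of noise remains harmless beyond the learning threshold, for every circuit in the class.

For one layer of commuting rotations, $\mathbb Ek_G^2$ is a weighted additive energy on $\{0,1\}^d$. The bound of Kane and Tao (2017), in the weighted form of Beltran et al. (2025) and Crmarić et al. (2025), gives $\mathbb Ek_G^2\le N^{-\log_2(8/3)}$. Theorem 3.2 is a non-commuting counterpart. Its proof uses induction over coordinates, as in Bonami (1970), and the rank-one case of a concavity theorem of Epstein (1973).

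## 4 Examples and Limitations

**The cosine kernel.** With one uniform feature per qubit, $k_G=\prod_j\cos^2((\theta_j-\theta_j')/2)$ and $N=2^t$. This kernel overfits benignly for $2^{(1+\delta)t}\le n\le2^{(4/3-\delta)t}$. With any fixed bandwidth and i.i.d. continuous features, Theorem 3.6 applies by the law of large numbers, and $\log N$ is the entropy of $\bar\rho$.

**The upper exponent.** We do not show that $4/3$ is optimal. The cosine kernel has rank $3^t$, so the best exponent valid for all circuits lies in $[4/3,\log_23]$.

**The hypotheses.** If the angles of the cosine kernel are uniform on $\{0,\pi\}$, the states are basis vectors. For $n\gg N$ the inputs repeat, and no predictor fits noisy labels. If one angle is uploaded on $q$ qubits, as in the separable encoding, then $\|\bar\rho\|_{\rm op}$ and $\mathbb Ek_G^2$ both have order $q^{-1/2}$, so (1) fails.

**Measurement cost.** We use exact kernel values. On $\mathcal E$, Proposition C.3 gives $K\succeq I/(2n)$, so precision inverse polynomial in $n$ suffices. For the plain kernel with $N=2^t$, the sample size is still exponential in $t$. We claim no computational advantage over classical learners.

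## 5 Conclusion

In a single-upload circuit, a bound of $1/N$ on the mean state forces a bound of $N^{-4/3}$ on the second moment of the fidelity. For evenly spread encodings, this gap makes benign overfitting a property of the fidelity kernel itself, from the sample size at which it begins to learn. A local component extends the benign range down to small samples, for arbitrary entangling gates. The optimal upper exponent remains open, as does exact interpolation for non-uniform features.

## References

- P. Bartlett, P. Long, G. Lugosi, A. Tsigler. Benign overfitting in linear regression. *PNAS*, 2020.
- D. Beltran, P. Ivanisvili, J. Madrid, L. Patil. Optimal Young's convolution inequality and its reverse form on the hypercube. arXiv:2507.06115, 2025.
- A. Bonami. Étude des coefficients de Fourier des fonctions de $L^p(G)$. *Ann. Inst. Fourier*, 1970.
- A. Canatar, E. Peters, C. Pehlevan, S. Wild, R. Shaydulin. Bandwidth enables generalization in quantum kernel models. *TMLR*, 2023.
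- T. Crmarić, V. Kovač, S. Shiraki. Inequalities in Fourier analysis on binary cubes. arXiv:2507.01359, 2025.
- H. Epstein. Remarks on two theorems of E. Lieb. *Commun. Math. Phys.*, 1973.
- M. Haas, D. Holzmüller, U. von Luxburg, I. Steinwart. Mind the spikes: benign overfitting of kernels and neural networks in fixed dimension. *NeurIPS*, 2023.
- H.-Y. Huang et al. Power of data in quantum machine learning. *Nat. Commun.*, 2021.
- K. Kamisoyama, L. Nagano, K. Terashi. Double descent in quantum kernel ridge regression. arXiv:2604.17202, 2026.
- D. Kane, T. Tao. A bound on partitioning clusters. *Electron. J. Combin.*, 2017.
- M. Kempkes et al. Double descent in quantum kernel methods. *PRX Quantum*, 2026.
- J. Kübler, S. Buchholz, B. Schölkopf. The inductive bias of quantum kernels. *NeurIPS*, 2021.
- S. Mei, T. Misiakiewicz, A. Montanari. Generalization error of random feature and kernel methods: hypercontractivity and kernel matrix concentration. *Appl. Comput. Harmon. Anal.*, 2022.
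- T. Misiakiewicz, B. Saeed. A non-asymptotic theory of kernel ridge regression. arXiv:2403.08938, 2024.
- J. Mourtada, L. Rosasco. An elementary analysis of ridge regression with random design. *C. R. Math.*, 2022.
- E. Peters, M. Schuld. Generalization despite overfitting in quantum machine learning models. *Quantum*, 2023.
- S. Thanasilp, S. Wang, M. Cerezo, Z. Holmes. Exponential concentration in quantum kernel methods. *Nat. Commun.*, 2024.
- J. Tomasi, S. Anthoine, H. Kadri. Benign overfitting with quantum kernels. *UAI*, 2026. arXiv:2503.17020.
- J. Tropp. Freedman's inequality for matrix martingales. *Electron. Commun. Probab.*, 2011.
- J. Tropp. An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.*, 2015.
- A. Tsigler, P. Bartlett. Benign overfitting in ridge regression. *JMLR*, 2023.
- R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing*, 2012.

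---

# Supplementary Material

## A Hypercontractivity of Single-Upload Circuits

For $0\le\beta\le1$ and a uniform angle $\theta$, put
$$G_m=\mathbb E(1+\beta\cos\theta)^m,\qquad T_r=\tfrac12\big[(1+\beta)^r+(1-\beta)^r\big].$$

**Lemma A.1.** *If $r=3/2$ or $r$ is a positive integer, then $G_{2r-1}^{1/(2r-1)}\le T_r^{1/r}$.*

*Proof.* The even-order binomial coefficients of $3/2$ are positive. Hence
$$T_{3/2}\ge1+\tfrac38\beta^2\ge(1+\beta^2/2)^{3/4}=G_2^{3/4}.$$

Now let $r$ be an integer. By continuity we may assume $\beta=\tanh a$ with $a>0$. Put $g_m=G_m/G_{m-1}-1$ and $h_r=T_r/T_{r-1}-1$. Differentiation gives
$$\beta\,\partial_\beta\frac{\log G_m}{m}=\frac{g_m}{1+g_m},\qquad \beta\,\partial_\beta\frac{\log T_r}{r}=\frac{h_r}{1+h_r}.$$
Both logarithms vanish at $\beta=0$, so it suffices to prove $g_{2r-1}\le h_r$.

Integrating the derivative of $\beta\sin\theta\,(1+\beta\cos\theta)^{m-1}$ over the circle gives
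$$mG_m=(2m-1)G_{m-1}-(m-1)(1-\beta^2)G_{m-2}.$$
In terms of the increasing function $\varphi(g)=(g+\beta^2)/(1+g)$, this reads $g_m=\frac{m-1}{m}\varphi(g_{m-1})$. Also $T_r=\cosh(ra)/\cosh^ra$, so $h_r=\beta\tanh((r-1)a)$ and $h_{r+1}=\varphi(h_r)$.

We have $g_1=h_1=0$. Suppose that $g_{2r-1}\le h_r$ and write $h=h_{r+1}$. Then $g_{2r}\le\frac{2r-1}{2r}h$, and
$$g_{2r+1}\le\frac{2r}{2r+1}\cdot\frac{(2r-1)h+2r\beta^2}{2r+(2r-1)h}.$$
The right side is at most $h$ exactly when $4r^2\beta^2\le4rh+(4r^2-1)h^2$. With $y=ra$ and $h=\beta\tanh y$, this condition becomes
$$4r^2\beta+\beta\sinh^2y\le4r\sinh y\cosh y .$$
It holds because $r\beta\le y\le\sinh y$ and $\beta\sinh y\le\tanh y\sinh y\le2(\cosh y-1)$. ∎

**Lemma A.2 (One rotation).** *Let $M\succeq0$, let $Q$ be Hermitian with $Q^2=I$, and put $M_\theta=e^{-i\theta Q/2}Me^{i\theta Q/2}$ and $\bar M=\mathbb EM_\theta$. For $r$ as above and every $v$,*
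$$\mathbb E\langle v|M_\theta^{1/r}|v\rangle^{2r-1}\le\langle v|\bar M^{1/r}|v\rangle^{2r-1}.$$

*Proof.* Both $M_\theta$ and $M_\theta^{1/r}=(M^{1/r})_\theta$ are trigonometric polynomials of degree one. Hence
$$\langle v|M_\theta^{1/r}|v\rangle=a+b\cos(\theta-\phi)$$
for some $\phi$ and $0\le b\le a$. For the same reason, $\bar M=\frac12(M_\phi+M_{\phi+\pi})$.

The function $\Phi(M)=\langle v|M^{1/r}|v\rangle^r$ is homogeneous of degree one. The set $\{\Phi\ge1\}$ is convex, because $y\mapsto y^{1/r}$ is operator concave. If $\Phi(M)$ and $\Phi(M')$ are positive, then $(M+M')/(\Phi(M)+\Phi(M'))$ is a convex combination of two points of this set. Thus $\Phi(M+M')\ge\Phi(M)+\Phi(M')$. If one of the two values is zero, the same inequality follows from operator monotonicity. Therefore
$$\Phi(\bar M)\ge\tfrac12\big[(a+b)^r+(a-b)^r\big],$$
and Lemma A.1 completes the proof. ∎

*Proof of Theorem 3.2.* Fix $u$ and put $M^{(j)}=\mathbb E[\rho_x\mid\theta_{j+1},\dots,\theta_d]$. Then $M^{(0)}=\rho_x$ and $M^{(d)}=\bar\rho_u$. Fix $\theta_{j+1},\dots,\theta_d$. Let $V$ be the product of the gates after rotation $j$, and let $M$ be the average state entering that rotation. Neither depends on $\theta_j$, and
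$$M^{(j-1)}=Ve^{-i\theta_jP_j/2}Me^{i\theta_jP_j/2}V^\dagger .$$
Lemma A.2, applied to $VMV^\dagger$ and $Q=VP_jV^\dagger$, gives
$$\mathbb E_{\theta_j}\langle v|(M^{(j-1)})^{1/r}|v\rangle^{2r-1}\le\langle v|(M^{(j)})^{1/r}|v\rangle^{2r-1}.$$
Averaging over the later angles and chaining over $j=1,\dots,d$ proves the inequality.

For optimality, take one qubit in the state $(I+\beta X)/2$, one $Z$ rotation, and $v=|+\rangle$. As $\beta\to0$, the $L^m$ norm of $\langle v|\rho_\theta^{1/r}|v\rangle$ is
$$2^{-1/r}\Big(1+\frac{m-2r+1}{4r^2}\beta^2+O(\beta^3)\Big),$$
while $\langle v|\bar\rho^{1/r}|v\rangle=2^{-1/r}$. ∎

## B Setting and Notations

In Appendices B to E, the circuit is $N$-concentrated and $2\le n\le N^{4/3-\delta}$. We may assume that $N$ exceeds a constant depending on $\delta$, since otherwise (2) allows $\mathcal E=\emptyset$. Set
$$r=\lceil4/\delta\rceil,\qquad m=2r-1,\qquad \tau=N^{-\delta/(4m)},\qquad p_*=N^{-2+\delta/2}.$$
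By (1) and Markov's inequality, every unit vector $v$ satisfies
$$\mathbb P\big(\langle v|\rho_x|v\rangle>\tau\big)\le p_* . \tag{5}$$
The choice of parameters also gives
$$n^{3/2}p_*\le\tau^4,\qquad nN^{-4/3}\le\tau^4. \tag{6}$$

Hermitian matrices form a real Euclidean space with $\langle A,B\rangle=\operatorname{Tr}[AB]$. Define $\Sigma_G$ on this space by $\langle O,\Sigma_GO\rangle=\mathbb E\langle O,\rho_x\rangle^2$. By (1) and the triangle inequality in $L^2$,
$$\langle w,\Sigma_Gw\rangle\le2N^{-4/3}\qquad\text{if }\operatorname{rank}w\le2\text{ and }\|w\|_{\rm HS}=1. \tag{7}$$
We write $\rho_i=\rho_{x_i}$, $k_{ij}=k_G(x_i,x_j)$ and $K_G=(k_{ij})$. An unmarked matrix norm is the operator norm. We use two standard concentration bounds.

**Lemma B.1.** *Let $(Y_j)$ be a finite adapted sequence of bounded positive semidefinite $D\times D$ matrices, and let $b,y>0$. With probability at least $1-De^{-y}$, either $\max_j\|Y_j\|>b$ or*
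$$\sum_jY_j\preceq2\sum_j\mathbb E_{j-1}Y_j+by\,I .$$

*Proof.* Put $Y_j'=b^{-1}Y_j\mathbf 1\{\|Y_j\|\le b\}$. Since $e^z\le1+2z$ on $[0,1]$, we have $\log\mathbb E_{j-1}e^{Y_j'}\preceq2\mathbb E_{j-1}Y_j'$. By Lieb's concavity theorem, $\operatorname{tr}\exp\sum_j(Y_j'-2\mathbb E_{j-1}Y_j')$ is a supermartingale starting at $D$ (Tropp, 2011, Section 2). Apply Markov's inequality. ∎

**Lemma B.2.** *Let $v_1,\dots,v_n$ be i.i.d. vectors in a Euclidean space with $|v_i|^2\le2$. Put $\Sigma=\mathbb Ev_1v_1^\top$ and $S=\sum_iv_iv_i^\top$. For a large absolute constant $C_0$ and $\ell=C_0\log n$, with probability at least $1-1/n$,*
$$n\Sigma\preceq2S+\ell I. \tag{8}$$

*Proof.* We use Theorem 7.3.1 of Tropp (2015). For independent centered symmetric matrices with $\|Z_i\|\le b$ and $\sum\mathbb EZ_i^2\preceq V$, it gives
$$\mathbb P\Big(\big\|\textstyle\sum Z_i\big\|\ge y\Big)\le\frac{8\operatorname{tr}V}{\|V\|}\exp\Big(\frac{-y^2/2}{\|V\|+by/3}\Big)\qquad\text{for } y\ge\|V\|^{1/2}+b/3 .$$
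Put $T=(n\Sigma+\ell I)^{-1/2}$ and $Z_i=T(v_iv_i^\top-\Sigma)T$. Take $b=2/\ell$ and $V=b(nT\Sigma T+E)$, where $E$ is any rank-one projector. Then $b\le\|V\|\le2b$ and $\operatorname{tr}V\le b(2n+1)$. Hence $\|\sum Z_i\|\le1/2$ except with probability $8(2n+1)e^{-\ell/35}\le1/n$. This norm bound implies (8). ∎

## C Auxiliary Results on Near-Duplicate States

**Lemma C.1.** *Let $v$ be a unit vector and $p(x)=\langle v|\rho_x|v\rangle$. For $0<\eta\le1/2$,*
$$\mathbb P(p\ge1-\eta)\le4^{m+1}d^2\sqrt\eta\;\mathbb Ep^m .$$

*Proof.* Fix $u$, and measure distances between pure states by the trace distance $\sqrt{1-|\langle\psi|\psi'\rangle|^2}$. Let $\chi_j$ be the state entering rotation $j$, and put $s_j=\sqrt{1-\langle\chi_j|P_j|\chi_j\rangle^2}$. This number depends only on $\theta_1,\dots,\theta_{j-1}$. Changing $\theta_j$ by $a$ moves the output by exactly $s_j|\sin(a/2)|$.

Change the angles one at a time, from last to first. This shows that every output with the same $u$ lies within $\sum_js_j(\theta)$ of $\psi_x$. By concentration, some output lies at distance at least $1/2$. Thus every $\theta$ has an index $j$ with $s_j\ge1/(2d)$.

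Fix $j$ and all angles other than $\theta_j$, and suppose $s_j\ge1/(2d)$. Let $J=\{\theta_j:p\ge1-\eta\}$. Any two points of $J$ give outputs within $2\sqrt\eta$ of each other. Since $|\sin(a/2)|\ge|a|/\pi$ on $[-\pi,\pi]$, the set $J$ has probability at most $4d\sqrt\eta$.

As a function of $\theta_j$, $p$ is a nonnegative trigonometric polynomial of degree one. If $J\ne\emptyset$, its maximum is at least $1/2$, so its mean is at least $1/4$. In all cases, therefore,
$$\mathbb P_{\theta_j}(J)\le4^{m+1}d\sqrt\eta\;\mathbb E_{\theta_j}p^m .$$
Average over the remaining variables and sum over $j$. ∎

In particular, $k_{ij}<1$ almost surely for $i\ne j$. Write $x\sim z$ if $k_G(x,z)>\tau$, and write $i\sim j$ if $i\ne j$ and $x_i\sim x_j$. Let $\Pi_{ij}$ be the projector onto the span of $\psi_{x_i}$ and $\psi_{x_j}$. Define
$$A(x)=\mathbb E_z\big[(\rho_x+\rho_z)\mathbf 1\{z\sim x\}\big].$$

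**Lemma C.2.** *With probability at least $1-Cd^2\tau$, the following hold.*

1. *$\operatorname{Tr}[\Pi_{ij}\rho_l]\le\tau$ whenever $i\sim j$ and $l\notin\{i,j\}$. In particular, each index has at most one neighbor.*
2. *$\|\sum_iA(x_i)\|\le\tau/n$.*
3. *$Z:=\sum_{i<j,\ i\sim j}(1-k_{ij})^{-1}\le n\tau$.*

*Proof.* For item 1, condition on $x_i$ and $x_j$. Then $\operatorname{Tr}[\Pi_{ij}\rho_l]$ is a sum of two overlaps with fixed unit vectors. By (1), its $L^m$ norm is at most $2N^{-1/r}$, so it exceeds $\tau$ with probability at most $2^mp_*$. By (5) and (6), the total failure probability is at most $2^mn^3p_*^2\le2^m\tau^8$.

For item 2, (5) gives $\|A(x)\|_{\rm HS}\le\operatorname{Tr}A(x)\le2p_*$. By symmetry of $\sim$, we also have $\mathbb EA\preceq2p_*\bar\rho$. Bounding the centered sum in Hilbert-Schmidt norm,
$$\mathbb E\Big\|\sum_iA(x_i)\Big\|\le2p_*n/N+2p_*\sqrt n\le4p_*\sqrt n\le4\tau^4/n .$$
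Now apply Markov's inequality.

For item 3, let $\xi=\mathbf 1\{1\sim2\}/(1-k_{12})$. We have $\mathbb P(\xi>y)\le Cd^2p_*y^{-1/2}$ for every $y>0$. This follows from Lemma C.1 and (1) when $y\ge2$, and from (5) otherwise. Hence $\mathbb E\min(\xi,y)\le Cd^2p_*\sqrt y$. If $Z\ge y$, the sum of its terms truncated at $y$ is also at least $y$. Taking $y=n\tau$,
$$\mathbb P(Z\ge n\tau)\le Cd^2n^{3/2}p_*\tau^{-1/2}\le Cd^2\tau^3 . \qquad∎$$

Call the pairs $i\sim j$ and the remaining single indices *blocks*. Let $K^\circ$ be obtained from $K_G$ by setting the entries between different blocks to zero.

**Proposition C.3.** *With probability at least $1-Cd^2\tau$, the conclusions of Lemma C.2 hold and $K_G\succeq\frac12K^\circ$.*

The proof adapts the matrix Chernoff approach to Gram matrices of independent incoherent vectors (Vershynin, 2012) to a dependent family.

*Proof.* **Step 1: orthonormalizing the pairs.** For $k=k_G(x,z)<1$, put
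$$w(x,z)=\frac{\rho_z-k\rho_x}{\sqrt{1-k^2}} .$$
This matrix has rank at most two and unit Hilbert-Schmidt norm, and it is orthogonal to $\rho_x$. Choose phases so that $|\psi_z-\psi_x|^2=2(1-\sqrt k)\le2(1-k)$. For Hermitian $O$,
$$|\langle O,\rho_z-k\rho_x\rangle|\le|\psi_z-\psi_x|\big(|O\psi_x|+|O\psi_z|\big)+(1-k)|O\psi_x| .$$
Consequently
$$\langle O,w(x,z)\rangle^2\le18\operatorname{Tr}\big[O^2(\rho_x+\rho_z)\big]. \tag{9}$$

Put $w_j=\rho_j$ if $j$ has no neighbor $i<j$. Otherwise put $w_j=w(x_i,x_j)$ for the smallest such $i$. Then $w_j$ is a function of $x_1,\dots,x_j$.

Under item 1 of Lemma C.2, we claim that $\langle w_i,w_j\rangle^2\le36\tau$ for all $i\ne j$. The inner product is zero within a pair, and it is at most $\tau$ between two single blocks. In the remaining case, one of the two matrices, say $w_i$, belongs to a pair with projector $\Pi$, so that $w_i^2\preceq\Pi$. The claim then follows from item 1, by applying (9) or $\langle O,\rho\rangle^2\le\operatorname{Tr}[O^2\rho]$ with $O=w_i$.

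**Step 2: removing the large eigenvalues.** Let $\mathcal P$ be the spectral projector of $\Sigma_G$ for $[0,\tau/n]$. By (6) and (7),
$$\|w_j-\mathcal Pw_j\|_{\rm HS}^2\le(n/\tau)\langle w_j,\Sigma_Gw_j\rangle\le2\tau^3 .$$
Let $\Gamma_{ij}=\langle\mathcal Pw_i,\mathcal Pw_j\rangle$. Then $1-2\tau^3\le\Gamma_{jj}\le1$, and under item 1 we have $\Gamma_{ij}^2\le64\tau$ for $i\ne j$.

If $O$ lies in the range of $\mathcal P$ and does not depend on $x_l$, then (9) gives
$$\mathbb E_{x_l}\langle O,w_l\rangle^2\le\Big(\frac\tau n+18\Big\|\sum_{i<l}A(x_i)\Big\|\Big)\|O\|_{\rm HS}^2 . \tag{10}$$
Under item 2, the factor in parentheses is at most $19\tau/n$.

**Step 3: row sums.** Fix $i\le j$. Put $O=\mathcal P\rho_j$ if $i=j$, and $O=\mathcal Pw(x_i,x_j)$ otherwise. Reveal $x_i$ and $x_j$ first, and then the other inputs in increasing order. Apply Lemma B.1 to the scalars $\langle O,w_l\rangle^2$, for $l<j$ and $l\ne i$, with $b=64\tau$ and $y=4\log N$. A union bound over $(i,j)$ costs $n^2N^{-4}\le1/N$.

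For each $j$, some choice of $i$ gives $O=\mathcal Pw_j$. For that choice, under items 1 and 2, every term is at most $b$ and (10) bounds the conditional means. The omitted term $l=i$, if present, is also at most $b$. Hence
$$\max_j\sum_{l<j}\Gamma_{lj}^2\le b':=C\tau\log N .$$

**Step 4: the operator norm.** Let $L$ be the strictly lower triangular part of $\Gamma$, with rows $L_j^\top$. The matrices $Y_j=L_jL_j^\top$ are adapted to $x_1,x_2,\dots$, and $\sum_jY_j=L^\top L$. Step 3 gives $\|Y_j\|\le b'$. Applying (10) to $O=\sum_{l<j}a_l\mathcal Pw_l$, for $a\in\mathbb R^n$, shows that under item 2
$$\|\mathbb E_{j-1}Y_j\|\le19\tau\|\Gamma\|/n .$$
Also $\|\Gamma\|\le1+2\|L\|$. By Lemma B.1, outside a further event of probability $nN^{-4}$,
$$\|L\|^2\le38\tau(1+2\|L\|)+4b'\log N .$$
For large $N$ this forces $\|L\|\le1/8$, and so $\Gamma\succeq I/2$.

The Gram matrix of the $w_j$ dominates $\Gamma$. Write $\rho_j=\sum_iT_{ji}w_i$, where $T$ is block diagonal. The $w_i$ are orthonormal within each block, so $TT^\top=K^\circ$. Therefore $K_G\succeq T\Gamma T^\top\succeq\frac12K^\circ$. ∎

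The eigenvalues of $K^\circ$ are $1$ and $1\pm k_{ij}$ for $i\sim j$. On the event of Proposition C.3, every matrix $K\succeq K_G$ is therefore invertible. By Weyl's monotonicity theorem, its eigenvalues $\nu_a$ satisfy
$$\sum_{\nu_a<1/2}\nu_a^{-1}\le2Z\le2n\tau. \tag{11}$$
Inverting the blocks of $K^\circ$ also gives, for all $y\in\mathbb R^n$,
$$y^\top K^{-1}y\le2|y|^2+4n\tau\|y\|_\infty^2 . \tag{12}$$

## D Proof of the Main Risk Bound

**Theorem D.1.** *Let $0\le\lambda\le1$, and let $\mathcal H$ be the RKHS of $k_\lambda$. There is an event $\mathcal E$, determined by the inputs and satisfying (2), on which ridgeless regression with $k_\lambda$ interpolates. For every target $f^*$ and every $g\in\mathcal H$ with $\|f^*-g\|_\infty\le2$,*
$$\mathbb E[\mathcal R\,\mathbf 1_{\mathcal E}]\le C\log n\Big(\|f^*-g\|_\mu^2+\frac{\|g\|_{\mathcal H}^2}{n}\Big)+4\sigma^2\lambda+C(1+\sigma^2)N^{-c}.$$

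*Proof.* Use the feature map $v_x=(\rho_x,\sqrt{\lambda2^{t-s}}\,\rho^L_x)$, which satisfies $|v_x|^2\le2$. Define $\Sigma$ and $S$ as in Lemma B.2. Let $\mathcal E$ be the event that (8) and the conclusions of Proposition C.3 hold. Since $K\succeq K_G$, the estimator interpolates on $\mathcal E$, and (11) and (12) apply.

Write $\mathcal If$ for the minimum-norm interpolant of the noiseless values of $f$. Then
$$\mathcal R\le\|f^*-\mathcal If^*\|_\mu^2+\sigma^2\operatorname{tr}(\Sigma S^+).$$

**Bounding the variance.** The nonzero eigenvalues of $S$ are the eigenvalues $\nu_a$ of $K$. Split $S^+=S_1+S_2$ according to whether $\nu_a\ge1/2$ or $\nu_a<1/2$. Then $S_1\preceq2I$ and $S_1\preceq4S$.

A positive semidefinite matrix with two diagonal blocks is at most twice its block diagonal part. Thus $\Sigma\preceq2(\Sigma_G\oplus\Sigma_L)$, where $\operatorname{tr}\Sigma_L=\lambda$. By (1),
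$$\operatorname{tr}(\Sigma S_1)\le8\sum_i\langle\rho_i,\Sigma_G\rho_i\rangle+4\lambda\le8nN^{-4/3}+4\lambda .$$
By (8) and (11),
$$\operatorname{tr}(\Sigma S_2)\le\frac1n\sum_{\nu_a<1/2}\frac{2\nu_a+\ell}{\nu_a}\le2(1+\ell)\tau .$$

**Bounding the bias.** Put $h=f^*-g$, so that $f^*-\mathcal If^*=(g-\mathcal Ig)+h-\mathcal Ih$. The function $g-\mathcal Ig$ vanishes on the sample, and its RKHS norm is at most $\|g\|_{\mathcal H}$. Hence (8) gives
$$\|g-\mathcal Ig\|_\mu^2\le\ell\|g\|^2_{\mathcal H}/n .$$
With $y=(h(x_i))_i$, inequalities (8) and (12) give
$$\|\mathcal Ih\|_\mu^2\le\frac{2|y|^2+\ell\,y^\top K^{-1}y}{n}\le(2+2\ell)\frac{|y|^2}{n}+16\ell\tau .$$
Finally, $\mathbb E|y|^2=n\|h\|_\mu^2$ and $\ell\tau+nN^{-4/3}\le CN^{-c}$. Adding the bounds proves the theorem. ∎

## E Instantiation for the Fidelity and Local-Global Kernels

Let $f^*=\operatorname{Tr}[O\rho_x]$ with $\|O\|\le1$. For an orthogonal projector $\Pi$, put $g_\Pi(x)=\operatorname{Tr}[\Pi O\Pi\rho_x]$. Then $|f^*-g_\Pi|\le2|(I-\Pi)\psi_x|\le2$. In the RKHS of $k_G$ we therefore have
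$$\|f^*-g_\Pi\|_\mu^2\le4\operatorname{Tr}[(I-\Pi)\bar\rho],\qquad \|g_\Pi\|_{\mathcal H}^2\le\|\Pi O\Pi\|_{\rm HS}^2\le\operatorname{rank}\Pi. \tag{13}$$

*Proof of Theorem 3.3.* Apply Theorem D.1 with $\lambda=0$ and $g=g_\Pi$, where $\Pi$ selects the eigenvalues of $\bar\rho$ above $1/n$. Together with (13), this gives (2) and (3).

For (4), write $\hat f=\operatorname{Tr}[\hat O\rho_x]$ with $\|\hat O\|_{\rm HS}^2=Y_n^\top K^{-1}Y_n$. Then
$$\|\hat f\|_\mu^2\le\operatorname{Tr}[\hat O^2\bar\rho]\le Y_n^\top K^{-1}Y_n/N .$$
On $\mathcal E$, (11) gives $\operatorname{tr}K^{-1}\le4n$. With (12), this yields $\mathbb E_\varepsilon[Y_n^\top K^{-1}Y_n]\le6n+4\sigma^2n$. ∎

*Proof of Theorem 3.5.* In the RKHS of $k_\lambda$, the target satisfies
$$\|f^*\|_{\mathcal H}^2\le\frac{\|O\|_{\rm HS}^2}{\lambda2^{t-s}}\le\frac{2^s}{\lambda}.$$
Apply Theorem D.1 with $g=f^*$. ∎

## F General Independent Features

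**Lemma F.1.** *Let the angles and $\gamma$ be as in Theorem 3.6, and let $N'\ge1$. If $|v|\le1$ and $v$ lies in the spectral subspace of $\bar\rho$ for $[0,1/N']$, then $\mathbb E\langle v|\rho_x|v\rangle^2\le(N')^{-1-\gamma}$.*

*Proof.* The uniform case is Theorem 3.2 with $r=3/2$. In general, define $q>2$ by $1/q=1/2-\kappa/16$. With the notation of Lemma A.2, and $\theta$ distributed as one of the angles, write
$$F(\theta)=\langle v|M_\theta^{1/2}|v\rangle=a+b\cos(\theta-\phi).$$
We first show that $\|F\|_q\le\langle v|\bar M^{1/2}|v\rangle$.

Put $\zeta=e^{-i\theta}$. Then $M_\theta^{1/2}=B_0+\zeta B+\bar\zeta B^\dagger$, where $B$ is an off-diagonal block of $M^{1/2}$ with respect to $Q$. In particular $B^2=0$ and $b=2|\langle v|B|v\rangle|$. Let $H=\mathbb EM_\theta^{1/2}$ and $\omega=\mathbb E|\zeta-\mathbb E\zeta|^2$. Then
$$\bar M=H^2+\omega(BB^\dagger+B^\dagger B)=H^2+X^2,$$
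where $X=\sqrt\omega(e^{i\chi}B+e^{-i\chi}B^\dagger)$ and $\chi$ is chosen so that $\langle v|X|v\rangle=\sqrt\omega\,b$.

For real $c_1,c_2$ with $c_1^2+c_2^2=1$, we have $(c_1H+c_2X)^2\preceq H^2+X^2$. Operator monotonicity of the square root gives $c_1H+c_2X\preceq\bar M^{1/2}$. Optimize over $c_1,c_2$, and use $\omega=\operatorname{Var}\cos(\theta-\phi)+\operatorname{Var}\sin(\theta-\phi)$. This yields
$$\langle v|\bar M^{1/2}|v\rangle^2\ge(\mathbb EF)^2+\omega b^2\ge\|F\|_2^2+\kappa b^2 .$$

If $F'$ is an independent copy of $F$, then
$$\operatorname{Var}(F^2)=\tfrac12\mathbb E\big[(F-F')^2(F+F')^2\big]\le8b^2\|F\|_2^2 .$$
Hence $\|F\|_4^2\le\|F\|_2^2+4b^2$. By Hölder's inequality and the weighted AM-GM inequality,
$$\|F\|_q^2\le(1-\kappa/4)\|F\|_2^2+(\kappa/4)\|F\|_4^2\le\|F\|_2^2+\kappa b^2 .$$
This proves the one-rotation inequality.

Let $p=\langle v|\rho_x|v\rangle$. The induction of Appendix A now gives $\|p\|_q\le\langle v|\bar\rho^{1/2}|v\rangle\le(N')^{-1/2}$. Also $\mathbb Ep\le1/N'$. Therefore
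$$\mathbb Ep^2\le(\mathbb Ep)^{\frac{q-2}{q-1}}(\mathbb Ep^q)^{\frac1{q-1}}\le(N')^{-1-\kappa/(8+\kappa)}.$$
Since $\kappa\le1$, the lemma follows. ∎

*Proof of Theorem 3.6.* Choose $\eta>0$ with $1+\eta<R<(1-\eta)(1+\gamma)$. Let $\Pi$ be the spectral projector of $\bar\rho$ for $[N^{-1-\eta},N^{-1+\eta}]$, which has rank at most $N^{1+\eta}$. Put
$$e=\operatorname{Tr}[(I-\Pi)\bar\rho]+nN^{-(1-\eta)(1+\gamma)}+N^{1+\eta}/n,\qquad \alpha=e^{1/4}.$$
Both quantities tend to zero.

The orthogonal decomposition $\rho_x=\Pi\rho_x\Pi+(\rho_x-\Pi\rho_x\Pi)$ splits the kernel into positive semidefinite parts, $k_G=k_1+k_2$. We have
$$\mathbb Ek_2(x,x)=\mathbb E\big(1-|\Pi\psi_x|^4\big)\le2e .$$
Lemma F.1, applied to $v=\Pi\psi_x$, gives $n\,\mathbb Ek_1(x,z)^2\le e$.

*Variance.* Let $\Sigma$ and $S$ correspond to the features $\rho_x$. The variance is at most $\sigma^2\operatorname{tr}[\Sigma S(S+\alpha I)^{-2}]$. The matrix $S(S+\alpha I)^{-2}$ is dominated by both $S/\alpha^2$ and $I/\alpha$. Splitting $\Sigma$ into two blocks as in Appendix D bounds the expected variance by $\sigma^2(2e/\alpha^2+4e/\alpha)$, which tends to zero.

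*Bias.* For noiseless labels, a target in the RKHS and features of norm at most one, Theorem 1 of Mourtada and Rosasco (2022) bounds the expected risk by
$$(1+1/\alpha)^2\inf_{g\in\mathcal H}\Big(\|f^*-g\|_\mu^2+\frac\alpha n\|g\|_{\mathcal H}^2\Big).$$
By (13), this is $O(e/\alpha^2)$, which tends to zero.

*Training error.* Comparing the ridge objective with its value at $g_\Pi$ shows that the signal contributes $O(e)$ to the expected mean squared training error. The noise contributes at most
$$\frac{\sigma^2}{n}\sum_a\frac{\alpha^2}{(\nu_a+\alpha)^2}\le\sigma^2\Big(4\alpha^2+\frac{\#\{a:\nu_a<1/2\}}{n}\Big),$$
where the $\nu_a$ are the eigenvalues of $K$. Let $K_1$ be the Gram matrix of $k_1$. Since $K\succeq K_1$, the count is at most $4\|K_1-I\|_{\rm HS}^2$, whose expectation is at most $12ne$. The expected training error therefore tends to zero. ∎
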